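# On short proofs of the conditions for sample-based functional observability of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear time-invariant system is sample-based functionally observable if its input and finitely many output samples determine a given linear function of the state over a time window. Krauss, Lopez and Müller characterized this property by a rank condition and gave sampling schemes that ensure it. We give short, self-contained proofs of these results in continuous and discrete time. The rank criterion follows from one dimension count, and all the sampling results follow from one inclusion of subspaces. The latter argument also extends their relaxed sampling scheme to an arbitrary state matrix $A$, provided the functional matrix has the form $F=\alpha C\pi(A)$, where $C$ is the output matrix and $\pi(A)$ is an invertible polynomial in $A$.

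## I. INTRODUCTION

Monitoring or controlling a large system often requires only a few combinations of its state variables [1]. Functional observability [2] expresses that such combinations can be recovered from the output even if the whole state cannot. Rank and eigenspace tests for this property can be found in [3], [4].

A second practical limitation is that the output may be measured only at scattered times. Sampling sequences that preserve observability were studied in [5], [6] for continuous-time systems and in [7] for discrete-time systems. Krauss, Lopez and Müller [8] combined the two questions. Their main theorem [8, Thm. 2] is a necessary and sufficient rank condition for sample-based functional observability. They also gave three sufficient conditions on the sampling scheme [8, Thm. 3, Lem. 2, Thm. 4]. We know of no other proofs of these results.

In this note we reprove all four statements at full strength. After recording two elementary facts (Section III), we proceed as follows.

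- We obtain the main theorem from a single application of the rank–nullity theorem (Section IV). The proof in [8] treats the two implications separately, one of them by contradiction, and takes the link between the observability matrix and the finite time window for granted. Here that link is proved, and the count also shows how much is undetermined when the condition fails. The original proof is already brief, so the gain for this statement alone is modest.
- We replace the three separate proofs of the sampling conditions by one argument of a few lines (Sections IV-A and IV-B). This is the larger simplification. The proof of [8, Thm. 4] factors observability matrices in Jordan coordinates into Vandermonde-type and Toeplitz parts, extends this from one block to several, and then compares ranks and null spaces. None of these steps is needed.

Section V applies the results to least squares estimation.

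The ingredients are classical. Invariance of the unobservable subspace is basic in geometric control [9]. Comparing trajectories with equal data is the starting point of [8], and appears for unsampled outputs in, e.g., [4, Lem. 4]. A matrix that commutes with a matrix having one Jordan block per eigenvalue is a polynomial in it [10, Sec. 3.2.4]. The commutation is already used in [8]; what shortens the proof is to use the polynomial. That an invertible polynomial factor preserves the rank of the ordinary observability matrix was noted in [11, Cor. 2]. No result of [8] is used in our proofs.

## II. PRELIMINARIES AND SETUP

We study the system
$$
x^+=Ax+Bu,\qquad y=Cx+Du,\qquad z=Fx, \tag{1}
$$
with real matrices and state $x(t)\in\mathbb R^n$. In continuous time, $x^+=\dot x$, inputs are piecewise continuous, and we put $\Phi(t)=e^{At}$. In discrete time, $x^+=x(t+1)$, all times are nonnegative integers, and $\Phi(t)=A^t$. In both cases, if the input is kept fixed and $h$ is added to the initial state, then $\Phi(t)h$ is added to $x(t)$.

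Fix sampling times $0\le t_1<\dots<t_k$, with $k\ge1$. For a real matrix $H$ with $n$ columns, the ordinary and the sample-based observability matrices are
$$
O(A,H)=\begin{pmatrix}H\\ HA\\ \vdots\\ HA^{n-1}\end{pmatrix},\qquad
O_{\rm s}(A,H)=\begin{pmatrix}H\Phi(t_1)\\ \vdots\\ H\Phi(t_k)\end{pmatrix}.
$$
We denote their null spaces by
$$
N_H=\operatorname{null}O(A,H),\qquad K_H=\operatorname{null}O_{\rm s}(A,H).
$$

The observability index $\nu$ of $(A,F)$ is the least $\nu\ge0$ such that the equations $FA^jh=0$, $0\le j<\nu$, define $N_F$. As in [8], we set $\sigma=0$ in continuous time and $\sigma=\nu-2$ in discrete time.

To state the sampling conditions in the form used in [8], we recall the observability decomposition [12, Ch. 6]. Let $p_H=\dim N_H$. There is an invertible $P$ with
$$
P^{-1}AP=\begin{pmatrix}A_{{\rm ob},H}&0\\ *&*\end{pmatrix},\qquad HP=\begin{pmatrix}H_{\rm ob}&0\end{pmatrix}, \tag{2}
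$$
where $(A_{{\rm ob},H},H_{\rm ob})$ is observable and of order $n-p_H$. Since $FA^jP=(F_{\rm ob}A_{{\rm ob},F}^j\ \ 0)$ for $H=F$, our $\nu$ is also the observability index of $(A_{{\rm ob},F},F_{\rm ob})$, which is how [8] defines it.

## III. PARTIALLY OBSERVABLE SYSTEMS

The following standard lemma contains all that we need about the dynamics.

**Lemma 1.**

(a) $N_H$ is invariant under every polynomial in $A$ and under every $\Phi(t)$.

(b) Let $\bar t>\sigma$. Then $F\Phi(t)h=0$ for all $t\in[0,\bar t]$ if and only if $h\in N_F$.

*Proof.* By the Cayley–Hamilton theorem, $N_H=\{h: HA^jh=0\text{ for all }j\ge0\}$. This subspace is invariant under $A$, hence under polynomials in $A$ and their limits. This gives (a), and also the "if" part of (b), since $F$ vanishes on $N_F$.

Conversely, $FA^jh$ is the $j$th derivative of $F\Phi(\cdot)h$ at $0$ in continuous time, and its value at time $j$ in discrete time. If this signal vanishes on $[0,\bar t]$ with $\bar t>\sigma$, then $FA^jh=0$ for $j<\nu$. Thus $h\in N_F$. ∎

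The sampling schemes of [5]–[7], applied to the observable part of $(A,H)$, are designed to achieve
$$
\operatorname{rank}O_{\rm s}(A_{{\rm ob},H},H_{\rm ob})=n-p_H. \tag{3}
$$
The next lemma, which contains [8, Thm. 1], restates this without coordinates.

**Lemma 2.** Condition (3) holds if and only if $K_H=N_H$.

*Proof.* Lemma 1(a) gives $N_H\subseteq K_H$. By (2), $O_{\rm s}(A,H)P=\big(O_{\rm s}(A_{{\rm ob},H},H_{\rm ob})\ \ 0\big)$, so (3) says that $\dim K_H=p_H=\dim N_H$. ∎

## IV. SAMPLE-BASED FUNCTIONAL OBSERVABILITY

We use the following notions, from [2] and [8, Def. 4] respectively.

**Definition 1.** The triple $(A,C,F)$ is *functionally observable* if, for every initial state and input, $Fx(0)$ is determined by $u$ and $y$ on some finite interval $[0,\bar t]$.

**Definition 2.** The triple $(A,C,F)$ is *sample-based functionally observable* for $t_1,\dots,t_k$ if there is a finite $\bar t>\sigma$ with the following property. Any two trajectories of (1) with the same input on $[0,\bar t]$ and the same samples $y(t_1),\dots,y(t_k)$ have the same $z$ on $[0,\bar t]$.

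We prove the main theorem of [8] by measuring the ambiguity that the samples leave in $z$. Define
$$
\delta=\operatorname{rank}\begin{pmatrix}O_{\rm s}(A,C)\\ O(A,F)\end{pmatrix}-\operatorname{rank}O_{\rm s}(A,C).
$$

**Theorem 1.** Fix $\bar t>\sigma$ and a trajectory of (1). The signals $z|_{[0,\bar t]}$ of all trajectories with the same input (at all times) and the same samples form an affine space of dimension $\delta$. Consequently, $(A,C,F)$ is sample-based functionally observable if and only if $\delta=0$.

*Proof.* The signals in question are $z+F\Phi(\cdot)h$ with $h\in K_C$. By Lemma 1(b), the linear map $h\mapsto F\Phi(\cdot)h|_{[0,\bar t]}$ has null space $N_F$. The image of $K_C$ therefore has dimension
$$
\dim K_C-\dim(K_C\cap N_F)=\delta, \tag{4}
$$
because $K_C\cap N_F$ is the null space of the stacked matrix.

So no $\bar t>\sigma$ satisfies Definition 2 if $\delta>0$. If $\delta=0$, then every $\bar t>\sigma$ with $\bar t\ge t_k$ does, since the input after $\bar t$ affects neither the samples nor $z|_{[0,\bar t]}$. ∎

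The last assertion of Theorem 1 is [8, Thm. 2]. By (4), it can be written as
$$
(A,C,F)\text{ is sample-based functionally observable}\iff K_C\subseteq N_F. \tag{5}
$$

### A. Sampling strategies

We now give one sufficient condition for (5) that covers all the sampling results of [8].

**Theorem 2.** Let $H=\alpha C\pi(A)$, where $H$ and $\alpha$ are real matrices and $\pi$ is a complex polynomial such that $\pi(A)$ is invertible. If $N_H\subseteq N_F$ and the sampling times satisfy (3), then $(A,C,F)$ is sample-based functionally observable.

*Proof.* Take all null spaces in $\mathbb C^n$. This affects neither Lemma 1(a) nor inclusions between null spaces of real matrices. Let $h\in K_C$ and write $h=\pi(A)g$. Since $\pi(A)$ commutes with $\Phi(t_i)$,
$$
H\Phi(t_i)g=\alpha C\Phi(t_i)h=0,\qquad i=1,\dots,k.
$$
Thus $g\in K_H=N_H$ by Lemma 2, and $h=\pi(A)g\in N_H\subseteq N_F$ by Lemma 1(a). Now apply (5). ∎

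The choice $\pi=1$ gives [8, Thm. 3 and Rem. 1].

**Corollary 1.** Let $\tilde C$ consist of some or all rows of $C$. If $(A,\tilde C,F)$ is functionally observable and (3) holds for $H=\tilde C$, then $(A,C,F)$ is sample-based functionally observable.

*Proof.* Take $\pi=1$ and let $\alpha$ select the rows. It remains to check that $N_{\tilde C}\subseteq N_F$. Let $h\in N_{\tilde C}$ and $j\ge0$. By Lemma 1(a), the initial state $A^jh$ with zero input gives $\tilde Cx\equiv0$, as does the initial state $0$. Definition 1 then forces $FA^jh=0$. ∎

### B. Relaxed sampling strategies

The choice $H=F$ gives schemes that take into account only the modes visible in $z$. To state the result of [8], write the complex Jordan form as
$$
A_{\rm J}=T^{-1}AT=\operatorname{diag}(\lambda_jI+U_j)_{j=1}^w,\qquad C_{\rm J}=CT,\qquad F_{\rm J}=FT,
$$
where $U_j$ is the upper shift matrix of size $k_j$. Following [8, Def. 5], consider invertible matrices of the form
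$$
Q=\operatorname{diag}(Q_j)_{j=1}^w,\qquad Q_j=\sum_{l=1}^{k_j}q_{j,l}U_j^{\,l-1},\qquad q_{j,l}\in\mathbb C. \tag{6}
$$

**Corollary 2.** Suppose that (3) holds for $H=F$. Then $(A,C,F)$ is sample-based functionally observable in each of the following cases, where $\alpha$ is a real matrix.

(a) $F=\alpha C\pi(A)$ for a complex polynomial $\pi$ with $\pi(A)$ invertible.

(b) The eigenvalues $\lambda_1,\dots,\lambda_w$ are pairwise distinct, and $F_{\rm J}=\alpha C_{\rm J}Q$ for an invertible $Q$ as in (6).

*Proof.* Case (a) is Theorem 2 with $H=F$. In case (b), the polynomials $(s-\lambda_j)^{k_j}$ are pairwise coprime. The Chinese remainder theorem gives a polynomial $\pi$ with
$$
\pi(s)\equiv\sum_{l=1}^{k_j}q_{j,l}(s-\lambda_j)^{l-1}\pmod{(s-\lambda_j)^{k_j}},\qquad j=1,\dots,w.
$$
Since $U_j^{k_j}=0$, we get $\pi(A_{\rm J})=Q$. Hence $\pi(A)=TQT^{-1}$ is invertible and $F=\alpha C\pi(A)$, which is case (a). ∎

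Case (a) with $\pi=1$ is [8, Lem. 2], and case (b) is [8, Thm. 4]. Case (a) contains both and places no restriction on the Jordan structure of $A$.

**Remark 1.** In case (a), the factor $\pi(A)$ cannot be replaced by an arbitrary polynomial in $A$, nor by an arbitrary invertible matrix commuting with $A$. Take $C=(1\ \ 1)$ and the single sample $t_1=0$. For the first claim, let $A=\operatorname{diag}(1,2)$ and $F=C(2I-A)=(1\ \ 0)$. For the second, let $A=I$ and $F=C\operatorname{diag}(1,2)=(1\ \ 2)$. In both examples (3) holds for $H=F$, but $\delta=1$.

## V. APPLICATION TO LEAST SQUARES ESTIMATION

### A. Estimator

Least squares reconstruction of $z$ was considered in [8]. By (5), it can be carried out in the original coordinates. After subtracting the forced response we may assume $u=0$. The stacked samples are then $Y=Mx(0)+d$, where $M=O_{\rm s}(A,C)$ and $d$ is measurement noise. With the Moore–Penrose inverse $M^\dagger$, put
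$$
\hat z(t)=F\Phi(t)M^\dagger Y.
$$
The vector $(M^\dagger M-I)x(0)$ lies in $K_C$. If $\delta=0$, it lies in $N_F$, and Lemma 1(a) gives
$$
\hat z(t)-z(t)=F\Phi(t)M^\dagger d\qquad\text{for all }t\ge0.
$$
In particular, the estimate is exact for noise-free samples.

### B. Example

The discrete-time example of [8] has $F=(0\ \ {-2}\ \ {-1}\ \ 1)$ and
$$
A=\begin{pmatrix}1&0&0&0\\1&-1&0&0\\-2&3.2&0.6&2.4\\0&-0.3&-0.15&0.6\end{pmatrix},\qquad
C=\begin{pmatrix}1&0&0&0\\1.5&-4&-1&0\\2&-6&-1&-4\end{pmatrix}.
$$
It can be treated without computing a Jordan basis. For $\alpha=(1\ \ {-2}\ \ 1)$ we find $\alpha C=(0\ \ 2\ \ 1\ \ {-4})$ and $\alpha CA=(0\ \ 2.4\ \ 1.2\ \ 0)$. Therefore
$$
F=\alpha C\left(-\tfrac14I-\tfrac58A\right).
$$
The last factor is invertible, because $-0.4$ is not among the eigenvalues $\pm1$, $0.6\pm0.6\mathrm i$ of $A$. So Corollary 2(a) applies.

The rows $F$ and $FA$ are independent, and $FA^2=1.2FA-0.72F$. Hence $A_{{\rm ob},F}$ has order two, with eigenvalues $\lambda=0.6(1+\mathrm i)$ and $\bar\lambda$. Two samples satisfy (3) for $H=F$ exactly when $(\lambda/\bar\lambda)^{t_2-t_1}\ne1$. As $\lambda/\bar\lambda=\mathrm i$, any two samples whose distance is not a multiple of four determine $z$.

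## VI. CONCLUSION

Sample-based functional observability is the inclusion $K_C\subseteq N_F$, and the rank criterion of [8] follows from counting the dimension by which this inclusion fails. The sampling conditions of [8] all follow from the invariance of an unobservable subspace under polynomials in $A$. The assumption of one Jordan block per eigenvalue serves only to make the matrix $Q$ such a polynomial.

## REFERENCES

[1] A. N. Montanari, C. Duan, L. A. Aguirre, and A. E. Motter, "Functional observability and target state estimation in large-scale networks," *Proc. Natl. Acad. Sci. USA*, vol. 119, 2022.

[2] T. L. Fernando, H. M. Trinh, and L. Jennings, "Functional observability and the design of minimum order linear functional observers," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[3] Y. Zhang, T. Fernando, and M. Darouach, "Functional observability, structural functional observability, and optimal sensor placement," *IEEE Trans. Autom. Control*, vol. 70, 2025.

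[4] T. Fernando, "Unified eigenvalue–eigenspace criteria for functional properties of linear systems and a generalized separation principle," arXiv:2602.14909, 2026.

[5] L. Y. Wang, C. Li, G. G. Yin, L. Guo, and C.-Z. Xu, "State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[6] S. Zeng and F. Allgöwer, "A general sampled observability result and its applications," in *Proc. IEEE Conf. Decision and Control*, 2016.

[7] I. Krauss, V. G. Lopez, and M. A. Müller, "Sample-based observability of linear discrete-time systems," in *Proc. IEEE Conf. Decision and Control*, 2022.

[8] I. Krauss, V. G. Lopez, and M. A. Müller, "On sample-based functional observability of linear systems," *IEEE Control Syst. Lett.*, 2025.

[9] W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed. Springer, 1985.

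[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[11] B. Boyacıoğlu et al., "Neural-inspired measurement observability," arXiv:2206.02361, 2022.

[12] C.-T. Chen, *Linear System Theory and Design*, 3rd ed. Oxford University Press, 1999.
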